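# Inverse Safety Filtering Beyond Ellipsoids: An Obstacle Has an Invertible Regular Barrier Exactly When It Is Strictly Convex

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot can locate an obstacle that it cannot see by watching a teammate's safety filter. Nguyen, Li, Qu, and Tomlin showed that one intervention determines the position of a known ellipsoid. We find all shapes for which this is possible. We consider fully actuated, strictly safe agents with unrestricted inputs in dimension at least two, and regular barriers, which are coercive, sufficiently smooth, and have no critical points outside the obstacle. A compact connected obstacle of known shape has a regular barrier for which every intervention determines its position if and only if it is strictly convex. The position is then found from one monotone scalar equation. For every convex obstacle, we determine within a factor of two the least worst-case error, over all regular barriers and estimators, when steps and measurement errors are bounded. We also treat formation constraints. For quadratic barriers we give a rank test for exact recovery, which is also necessary at nondegenerate observations. For every invertible barrier, a modified filter restores one-step recovery when the formation constraints are strictly feasible.

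## I. Introduction

Robots that carry a load together rarely see the same parts of their environment. If one of them avoids an obstacle with a Control Barrier Function (CBF) safety filter [2], [3], its correction tells the others something about that obstacle. They can act on this information with confidence only if no other obstacle position would have caused the same correction. We therefore ask: *for which obstacles can a safety filter be designed so that each intervention reveals where the obstacle is?*

Nguyen, Li, Qu, and Tomlin [1] introduced this inverse problem. They proved that one intervention determines the center of a known ellipsoid under a quadratic barrier [1, Thm. IV.1, Cor. IV.3]. For other barriers they proposed rank conditions for local identifiability [1, Thm. IV.2], which we show are not sufficient. When a formation constraint is also active, their equations are underdetermined, and their convergence theorem concerns a regularized problem [1, Thm. V.1].

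Our starting point is that *two parameters with the same barrier normal at a point are always distinguishable there exactly when two associated sublevel sets are strictly nested.* Thin neighborhoods of two translates of a set can be nested only if the translates nearly coincide. A degree argument turns this into an obstruction that applies to all regular barriers at once.

The paper makes four contributions. The first three assume full actuation, a strictly safe state, and no additional constraints in the filter.

1. **A characterization of obstacles** (Theorem IV.7, our main result). A compact connected obstacle of known shape has an invertible regular barrier exactly when it is strictly convex. Under any regular barrier, the worst-case ambiguity is at least one third of the diameter of each exposed face of the obstacle's convex hull.
2. **Necessary and sufficient conditions on barriers.** Proposition IV.5 covers arbitrary parameterizations. Theorem IV.2 gives an explicit inverse for a class that includes quadratic barriers and the distance to any strictly convex obstacle.
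3. **Minimax bounds under noise** (Theorem IV.8), tight within a factor of two for every convex obstacle and bounded steps.
4. **Recovery of the true parameter under formation constraints.** Theorem V.1 uses several observations of the original filter with a quadratic barrier. Theorem V.2 uses one observation of a modified filter with any invertible barrier, assuming strict feasibility.

## II. Related Work

### A. Inferring constraints from optimal behavior

Karush–Kuhn–Tucker (KKT) conditions have been used to learn constraints from demonstrated trajectories [4], [5], recently also with learned dynamics and a local sensitivity analysis [6]. Grover, Liu, and Sycara [7] study the complementary problem of inferring task parameters through a CBF controller with known constraints. They show that active constraints can destroy identifiability.

The closest work is [1]. We take from it the idea of reading a normal from the correction and a distance from the binding CBF condition. We know of no earlier characterization of the obstacles for which this inversion is possible, and of no lower bound that holds across barrier designs.

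### B. Barrier design and estimation tools

Distance functions are established CBF candidates [8], and we study their inverse problem. The change of variables in Theorem V.1 is standard in range-based localization [9]. The reciprocal penalty in Theorem V.2 is classical [10], and interior penalties have been used to smooth active constraints in inverse optimal control [11], [12]. We use one in the acting agent's filter so that the multipliers become observable. The two-point argument in Theorem IV.8 is standard in optimal recovery [13].

## III. Problem Formulation

An agent with state $x$ has position $s=Px\in\mathbb R^d$, where $d\ge2$ and every position is attained by some state. The dynamics are control-affine, so the next position is
$$y=a(x)+B(x)u,\qquad u\in\mathbb R^m .$$
Except in Section V-B, we assume full actuation: $B=B(x)$ has rank $d$. We write $\mathbb B$ for the closed unit ball.

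### A. Parameterized Barriers

Each parameter $\theta\in\Theta\subseteq\mathbb R^k$ specifies a nonempty, compact, connected obstacle $O_\theta\subset\mathbb R^d$. A continuous function $h(s,\theta)$ is a *regular barrier* if:

- **(B1)** $h(s,\theta)\le0$ exactly when $s\in O_\theta$, and $h(s,\theta)\to\infty$ as $\|s\|\to\infty$ for each $\theta$.
- **(B2)** On $\{h>0\}$, the gradient $\nabla_sh$ exists and is nonzero, jointly continuous, and locally Lipschitz in $s$.

On $\{h>0\}$ we write $N=\nabla_sh/\|\nabla_sh\|$. Fix a decay rate $\gamma\in(0,1)$ and put $\beta=1-\gamma$. Given any $u_{\rm nom}\in\mathbb R^m$, the filter of [1] returns a minimizer $u_{\rm safe}$ of
$$\min_u\ \tfrac12\|u-u_{\rm nom}\|^2\quad\text{s.t.}\quad h(a+Bu,\theta)\ge\beta h(s,\theta).\tag{1}$$
We assume throughout that the agent is strictly safe, meaning $h(s,\theta)>0$. The filter preserves this property. Values of $h$ inside the obstacle then have no effect on (1).

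**Running Example:** Two robots carry a table past a pillar of known shape $K$, whose position only one of them knows. Here
$$O_\theta=\theta+K,\qquad\Theta=\mathbb R^d .$$
We call this the *localization problem*. We do not require $h$ to be a function of $s-\theta$.

For a unit vector $n$, let $F(n)$ be the set of maximizers of $n^\top p$ over $p\in\operatorname{conv}K$. Define
$$\omega(\delta)=\sup\{\|p-p'\|:\ p\in F(n),\ p'\in F(n'),\ \|n-n'\|\le\delta\}.\tag{2}$$
Thus $\omega(0)$ measures the largest exposed face of $\operatorname{conv}K$. The set $K$ is *strictly convex* if it is convex and $\omega(0)=0$. Corners are allowed. In that case we write $F(n)=\{p_K(n)\}$. Finally, let $\rho(z)=\operatorname{dist}(z,K)$.

### B. Constraint Inference Problem

An *intervention* is an observation $(x,u_{\rm nom},u_{\rm safe})$ of (1) with $\Delta u:=u_{\rm safe}-u_{\rm nom}\ne0$.

**Problem.** Knowing the dynamics, $h$, and $\gamma$, recover $\theta$ from one intervention.

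The *ambiguity* $\operatorname{amb}(h)$ is the supremum of $\|\theta_1-\theta_2\|$ over pairs of parameters that can produce the same intervention. We call $h$ *invertible* if $\operatorname{amb}(h)=0$. This is the global uniqueness that [1] establishes for quadratic barriers.

## IV. Inverting Safety Filters with General Barriers

We first reduce an intervention to two positions and a direction. We then construct inverses, characterize when they exist, and quantify the effect of noise.

### A. KKT Optimality Conditions

The *signature* of an intervention is the triple $(s,y,n)$, where $y=a+Bu_{\rm safe}$ and $n$ is the unit vector along $(BB^\top)^{-1}B\Delta u$. We say that $\theta$ *explains* a triple $(s,y,n)$ if
$$N(y,\theta)=n,\qquad h(y,\theta)=\beta h(s,\theta)>0.\tag{3}$$
Because (1) is nonconvex, we need to check that these first-order conditions describe actual filter outputs.

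**Lemma IV.1 (Signatures).** *Let $h$ be regular. A parameter explains the signature of every intervention it produces. Conversely, two parameters that explain a common triple produce a common intervention, in which $u_{\rm safe}$ is the unique minimizer for both.*

*Proof.* At a minimizer, $h(y,\theta)>0$, so the constraint gradient $B^\top\nabla_sh(y,\theta)$ is nonzero. The KKT conditions give
$$\Delta u=\lambda B^\top\nabla_sh(y,\theta),\qquad\lambda\ge0.$$
Since $\Delta u\neq0$, we have $\lambda>0$ and the constraint is binding. This gives (3).

Conversely, let $\theta$ explain $(s,y,n)$. Independently of $\theta$, choose a state with position $s$ and an input $u^*$ with $a+Bu^*=y$. Set $u_{\rm nom}=u^*-\tau B^\top n$ with $\tau>0$. By (B2), there are $c,M>0$ such that, for small $z$,
$$h(y+z,\theta)\le h(y,\theta)+c\,n^\top z+M\|z\|^2 .$$
If $v\ne0$ and $u^*+v$ costs no more than $u^*$, then $\|v\|^2+2\tau n^\top Bv\le0$, and hence $\|v\|\le2\tau\|B\|$. For all small $\tau$ it follows that
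$$h(y+Bv,\theta)-h(y,\theta)\le\Big(M\|B\|^2-\frac c{2\tau}\Big)\|v\|^2<0 .$$
So $u^*+v$ is infeasible. One small $\tau$ serves both parameters. ∎

### B. Explicit Solution

Consider the localization problem with $K$ convex. Let $L$ be a strictly convex compact set with $0$ in its interior. Assume that its gauge $\|z\|_L=\min\{t\ge0:z\in tL\}$ has a locally Lipschitz gradient away from $0$. Let $\psi$ be an increasing bijection of $[0,\infty)$ that is $C^2$ with $\psi'>0$ on $(0,\infty)$. Define
$$h(s,\theta)=\psi(\rho_L(s-\theta)),\qquad\rho_L(z)=\min_{p\in K}\|z-p\|_L .\tag{4}$$
The sublevel sets are $\{\rho_L\le t\}=K+tL$.

This barrier is regular. Indeed, $\rho_L$ is convex and coercive. Near a point outside $K$ it is a minimum of functions with uniformly Lipschitz gradients, so it is also semiconcave. A function that is both convex and semiconcave has a locally Lipschitz gradient [14, Sec. 3.3]. The gradient is nonzero outside $K$ because a convex function is stationary only at its minimizers.

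**Theorem IV.2 (Explicit Inverse).** *Let $K$ be strictly convex, and put $\chi(t)=\psi^{-1}(\psi(t)/\beta)-t$. The barrier (4) is invertible if and only if $\chi$ is strictly increasing. In that case, an intervention with signature $(s,y,n)$ gives*
$$\theta=y-p_K(n)-t^*p_L(n),\tag{5}$$
*where $t^*$ is the unique zero on $[0,\infty)$ of the continuous, strictly increasing function*
$$G(t)=\chi(t)+t-\rho_L\big(p_K(n)+t\,p_L(n)+s-y\big).$$
*The condition on $\chi$ holds for every $\gamma$ whenever $\psi'/\psi$ is strictly decreasing.*

*Proof.* Put $z(t)=p_K(n)+tp_L(n)$. This is the unique maximizer of $n^\top z$ over $K+tL$. By convexity of $\rho_L$, for $t>0$ it is therefore the unique point at which $\rho_L=t$ and the normalized gradient equals $n$.

Consequently, $\theta$ explains $(s,y,n)$ exactly when $y-\theta=z(t)$ for some $t>0$ with
$$\rho_L(z(t)+s-y)=t+\chi(t),$$
that is, with $G(t)=0$.

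For $\tau\ge0$, subadditivity of the gauge gives $\rho_L(z+\tau p_L(n))\le\rho_L(z)+\tau$. Hence $G-\chi$ is nondecreasing. If $\chi$ is strictly increasing, so is $G$, and Lemma IV.1 gives invertibility and (5).

Suppose instead that $\chi$ is not strictly increasing. It is continuous, positive on $(0,\infty)$, and zero at $0$, so it is not injective on $(0,\infty)$. Choose positive $t_1\ne t_2$ with $\chi(t_1)=\chi(t_2)=c$. Both $-z(t_1)$ and $-z(t_2)$ explain $(c\,p_L(n),0,n)$. By Lemma IV.1, $h$ is not invertible.

Finally, $\int_t^{t+\chi(t)}\psi'/\psi=\log(1/\beta)$ for $t>0$. A strictly decreasing integrand forces $\chi$ to increase strictly. ∎

Bisection on $G$ thus converges to the true parameter, and doubling $t$ supplies the initial bracket. Two families of barriers are worth recording.

- With $L=\mathbb B$ and $\psi(t)=t^\kappa$, every positive power of the distance to a strictly convex obstacle is invertible.
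- With $K=rL$ and $\psi(t)=(r+t)^\kappa-r^\kappa$, where $r,\kappa>0$, the barrier outside the obstacle is $\|s-\theta\|_L^\kappa-r^\kappa$. It is invertible because $\kappa\psi/\psi'=(r+t)\big(1-(r/(r+t))^\kappa\big)$ increases strictly.

The second family includes superellipsoids of exponent at least two. Taking $L$ to be a centered ellipsoid and $\kappa=2$ recovers [1, Thm. IV.1, Cor. IV.3] at strictly safe states.

### C. Identifiability and Uniqueness

Theorem IV.2 of [1] asserts local identifiability when $\lambda>0$ and both $B$ and $\nabla^2_{s\theta}h$ have rank at least $k$. The last step of its proof uses the binding constraint to fix the one remaining degree of freedom. That equation can be degenerate.

**Example IV.3 (The rank conditions are not sufficient).** Let $y=s+u$ and $K=\mathbb B$. Take a smooth radial regular barrier that equals $\exp(\|s-\theta\|-1)$ when $\|s-\theta\|\ge3$. Fix a unit vector $n$, and let $s=\log(1/\beta)\,n$ and $s+u_{\rm nom}=-n$.

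For $\theta=-(1+t)n$ with $t\ge2$, the feasible next positions are those at distance at least $1+t$ from $\theta$. The unique one closest to $-n$ is $y=0$, whatever the value of $t$. A whole half-line of parameters therefore produces the same intervention. Yet $\lambda=\exp(-t)>0$ and $B=I$, and $\nabla^2_{s\theta}h(y,\theta)$ has only the nonzero eigenvalues $-\exp(t)$ and $-\exp(t)/(1+t)$.

We replace the rank conditions with an exact criterion. It rests on the following fact.

**Lemma IV.4 (Level Sets).** *Let $h$ be regular, fix $\theta$, and let $b>0$. The subsets $\{h\le b\}$, $\{h\ge b\}$, and $\{h=b\}$ of $\mathbb R^d$ are connected. The first is compact and has the third as its boundary.*

*Proof.* Each component of the bounded open set $\{h<b\}$ contains a local minimizer, which lies in $O_\theta$ by (B2). Since $O_\theta$ is connected, there is only one component.

A bounded component of $\{h>b\}$ would contain a local maximizer, contrary to (B2). As $d\ge2$, (B1) allows only one unbounded component. So $\{h>b\}$ is connected too.

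The gradient is nonzero on $\{h=b\}$, so the closures of these two open sets are $\{h\le b\}$ and $\{h\ge b\}$. It remains to use the unicoherence of $\mathbb R^d$: two closed connected sets that cover $\mathbb R^d$ have a connected intersection [15]. ∎

For $y\notin O_\theta$, define
$$A(y,\theta)=\{s:\ \beta h(s,\theta)\le h(y,\theta)\}.$$
This set contains $O_\theta$ and has $y$ in its interior. Call two sets *strictly nested* if one lies in the interior of the other.

**Proposition IV.5 (Nesting Criterion).** *Let $h$ be regular, with any parameterization. Suppose that $y\notin O_{\theta_1}\cup O_{\theta_2}$ and $N(y,\theta_1)=N(y,\theta_2)=n$. Exactly one of the following holds:*

1. *both parameters explain $(s,y,n)$ for some $s$;*
2. *$A(y,\theta_1)$ and $A(y,\theta_2)$ are strictly nested.*

*Hence $h$ is invertible if and only if alternative 2 holds for all such $y$ and $\theta_1\ne\theta_2$.*

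*Proof.* Write $A_i=A(y,\theta_i)$. Alternative 1 says that $\partial A_1$ meets $\partial A_2$, which excludes alternative 2.

Suppose that the boundaries are disjoint. By Lemma IV.4, $\partial A_1$ is connected, so it lies either in $\operatorname{int}A_2$ or outside $A_2$. In the first case, the connected unbounded set $\mathbb R^d\setminus\operatorname{int}A_2$ misses $\partial A_1$. It therefore lies outside $A_1$, and $A_1\subset\operatorname{int}A_2$. In the second case, the connected set $A_2$ misses $\partial A_1$ and contains $y\in\operatorname{int}A_1$, so $A_2\subset\operatorname{int}A_1$.

The last assertion follows from Lemma IV.1. ∎

We now return to the localization problem. Call $n$ *exposing* if $F(n)$ is a single point. That point necessarily belongs to $K$.

**Lemma IV.6 (Signatures Near Contact).** *Let $h$ be regular and $F(n)=\{p\}$. Every $\theta$ explains triples $(s,y,n)$ with $s$ and $y$ arbitrarily close to $\theta+p$.*

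*Proof.* For $b>0$, let $y_b$ maximize $n^\top y$ over $\{h(\cdot,\theta)\le b\}$. Then $h(y_b,\theta)=b$, and the KKT conditions give $N(y_b,\theta)=n$. By (B1), the ray from $y_b$ in direction $n$ contains a point $s_b$ with $h(s_b,\theta)=b/\beta$. So $\theta$ explains $(s_b,y_b,n)$.

Both points lie in the compact set
$$\{z:\ h(z,\theta)\le b/\beta,\ n^\top z\ge n^\top(\theta+p)\}.$$
These sets decrease to $\{\theta+p\}$ as $b\downarrow0$. ∎

We use two published results.

- **(F1)** If $f\in C^1(\mathbb R^d)$ is coercive and its critical points form a bounded set, then $\nabla f$ has Brouwer degree one on every sufficiently large ball (see Amann [16]).
- **(F2)** The subdifferential of a finite convex function at a point is the closed convex hull of the limits of its gradients along sequences tending to that point [17, Thm. 25.6].

Let $F^*(n)$ be the set of limits of sequences $p_j$ with $F(n_j)=\{p_j\}$ and $n_j\to n$. The support function of $K$ has subdifferential $F(n)$ at $n$, so (F2) gives
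$$F(n)=\overline{\operatorname{conv}}\,F^*(n).\tag{6}$$

**Theorem IV.7 (Characterization of Obstacles).** *Let $K\subset\mathbb R^d$ be nonempty, compact, and connected, with $d\ge2$, and let $\gamma\in(0,1)$. Every regular barrier for the obstacles $\theta+K$, $\theta\in\mathbb R^d$, satisfies*
$$\operatorname{amb}(h)\ge\omega(0)/3.\tag{7}$$
*An invertible regular barrier exists if and only if $K$ is strictly convex. In that case $\operatorname{dist}(s-\theta,K)$ is one.*

*Proof.* Fix a regular barrier. For a position $y$ and a unit vector $n$, let
$$Z(y,n)=\{z\notin K:\ N(y,y-z)=n\}.$$
These are the offsets $y-\theta$ that produce normal $n$ at $y$.

*Step 1: for all $y$, $n$, and $\eta>0$, some $z\in Z(y,n)$ has $\rho(z)=\eta$.*

Let $\Omega=\{\rho<\eta\}$. On $\partial\Omega\subseteq\{\rho=\eta\}$, define
$$\Phi_\tau(z)=\nabla_sh\big(z+\tau(y-z),\ \tau(y-z)\big),\qquad0\le\tau\le1 .$$
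The two arguments differ by $z\notin K$, so this is a continuous homotopy of nonvanishing fields. The degree on $\Omega$ depends only on boundary values. Hence $\Phi_0$ and $\Phi_1$ have the same degree.

Choose $0<b<\min_{z\notin\Omega}h(z,0)$, and put $f=\max\{h(\cdot,0)-b,0\}^2$. This function is $C^1$ and coercive, and all its critical points lie in $\Omega$. On $\partial\Omega$, its gradient is a positive multiple of $\Phi_0$. By (F1) and excision, $\Phi_0$ has degree one.

If $\Phi_1(z)=\nabla_sh(y,y-z)$ were never a positive multiple of $n$ on $\partial\Omega$, then $(1-\tau)\Phi_1-\tau n$ would be a nonvanishing homotopy to a constant field. A nonzero constant field has degree zero, which is a contradiction.

*Step 2: for every $\epsilon>0$ there is $\eta>0$ such that, for all $\|y\|\le1$ and all $n$,*
$$\operatorname{diam}\big(Z(y,n)\cap\{\rho\le\eta\}\big)\le\Lambda:=\max\{\epsilon,\operatorname{amb}(h)\}.\tag{8}$$

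The set $C=\{y-z:\|y\|\le1,\ \rho(z)\le1\}$ is compact. Choose $b>0$ smaller than the minimum of $h(\theta+z,\theta)$ over $\theta\in C$ and $\rho(z)=\epsilon$. For $\theta\in C$, the connected set $\{h(\cdot,\theta)\le b\}$ contains $\theta+K$ and has no point at distance $\epsilon$ from it. It therefore lies in $\theta+K+\epsilon\mathbb B$.

We have $h(y,y-z)\le0$ for $z\in K$. By uniform continuity, there is $\eta\in(0,1]$ such that $h(y,y-z)\le\beta b$ whenever $\|y\|\le1$ and $\rho(z)\le\eta$.

Take $z_1,z_2$ in the set in (8), and put $\theta_i=y-z_i$. Then
$$\theta_i+K\subseteq A(y,\theta_i)\subseteq\theta_i+K+\epsilon\mathbb B .$$
Apply Proposition IV.5. In alternative 1, Lemma IV.1 gives $\|z_1-z_2\|\le\operatorname{amb}(h)$. In alternative 2, after relabeling,
$$\theta_1+K\subseteq\theta_2+K+\epsilon\mathbb B.$$
Maximizing the inner product with $\theta_1-\theta_2$ over both sides gives $\|\theta_1-\theta_2\|\le\epsilon$. This proves (8).

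*Step 3: proof of (7).*

Fix $\epsilon$, the corresponding $\eta$, and a unit vector $n$. Let
$$S=Z(0,n)\cap\{\rho=\eta\}.$$
By Step 2, $\operatorname{diam}S\le\Lambda$.

Let $p\in F^*(n)$, with $F(n_j)=\{p_j\}$, $n_j\to n$, and $p_j\to p$. Lemma IV.6 with $\theta=-p_j$ provides $y_j$ such that $\|y_j\|\le1/j$ and
$$z_j:=y_j+p_j\in Z(y_j,n_j).$$
Here $z_j\to p$ and $\rho(z_j)\le1/j$. Step 1 provides $z_j'\in Z(y_j,n_j)$ with $\rho(z_j')=\eta$. By Step 2, $\|z_j-z'_j\|\le\Lambda$ for large $j$.

A subsequence of $z'_j$ converges to a point $z'$ with $\rho(z')=\eta$. Since $N$ is continuous at $(0,-z')$, we have $z'\in S$. Thus every point of $F^*(n)$ is within $\Lambda$ of $S$. By (6), $\operatorname{diam}F(n)\le3\Lambda$. Letting $\epsilon\downarrow0$ and taking the supremum over $n$ proves (7).

*Step 4: the characterization.*

If $h$ is invertible, then $\omega(0)=0$ by (7), so every direction is exposing. Each boundary point of $\operatorname{conv}K$ belongs to some $F(n)$, and hence to $K$.

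If $\operatorname{conv}K$ contained a point outside $K$, then $h(\cdot,0)$ would have a positive maximum over $\operatorname{conv}K$, attained in the interior. This contradicts (B2). So $K=\operatorname{conv}K$, and $K$ is strictly convex. The converse is Theorem IV.2 with $L=\mathbb B$ and $\psi(t)=t$. ∎

For a square pillar of side one, every regular barrier has ambiguity at least $1/3$, even if all its positive level sets are smooth and strictly convex. The remedy is to enlarge the obstacle itself. If $K$ is convex with diameter $D>0$, and $c\in K$ and $\epsilon>0$, then
$$\{z:\ \rho(z)+\epsilon\|z-c\|^2/D^2\le\epsilon\}$$
lies between $K$ and $K+\epsilon\mathbb B$. It is a sublevel set of a strictly convex function, so Theorem IV.2 applies to it.

### D. Optimal Recovery from Noisy Signatures

The proof of (7) does not control the step length $\|y-s\|$ of the ambiguous intervention. With any positive amount of noise, the obstruction is already present for arbitrarily short steps.

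Fix $\sigma,\delta,\ell>0$. An estimator receives $(\hat s,\hat y,\hat n)$, where $\hat n$ is a unit vector and the true signature satisfies
$$\|\hat s-s\|\le\sigma,\quad\|\hat y-y\|\le\sigma,\quad\|\hat n-n\|\le\delta,\quad\|y-s\|\le\ell .$$
Let $\mathcal E(h)$ be the infimum over estimators of the worst-case error $\|\hat\theta-\theta\|$.

**Theorem IV.8 (Minimax Error).** *In the localization problem, every regular barrier satisfies $\mathcal E(h)\ge\sigma+\omega(\delta)/2$. If $K$ is convex, $\kappa>0$, and $\alpha=\beta^{1/\kappa}$, then the barrier $h=\rho(s-\theta)^\kappa$ satisfies*
$$\mathcal E(h)\le\frac{\omega(\delta)+(1+\alpha)\sigma}{1-\alpha}+\frac{\alpha\ell\delta}{(1-\alpha)^2},\qquad\operatorname{amb}(h)\le\frac{\omega(0)}{1-\alpha}.\tag{9}$$
*Consequently, for convex $K$, the infima over regular barriers satisfy*
$$\sigma+\tfrac12\omega(\delta)\le\inf_h\mathcal E(h)\le\sigma+\omega(\delta),\qquad\tfrac13\omega(0)\le\inf_h\operatorname{amb}(h)\le\omega(0).$$

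*Proof. Lower bound.* Let $\|n-n'\|\le\delta$, and let $\hat n$ be the midpoint of a shortest spherical arc between $n$ and $n'$. Its distance to each is strictly less than $\delta$.

Take two exposing directions within $\delta$ of $\hat n$, with exposed points $p$ and $p'$. Choose a unit vector $v$ with $p'-p=\|p'-p\|v$, and let $0<\sigma'<\sigma$. Set
$$\theta=\sigma'v-p,\qquad\theta'=-\sigma'v-p'.$$
By Lemmas IV.6 and IV.1, these parameters produce signatures with the chosen directions and with positions arbitrarily close to $\sigma'v$ and $-\sigma'v$, respectively. We may take both steps shorter than $\ell$, and both signatures can be reported as $(0,0,\hat n)$. Hence
$$\mathcal E(h)\ge\tfrac12\|\theta-\theta'\|=\sigma'+\tfrac12\|p-p'\| .$$
Taking limits extends this inequality to $p\in F^*(n)$ and $p'\in F^*(n')$. By (6) and convexity of the norm, it extends to $F(n)\times F(n')$. Take the supremum and let $\sigma'\uparrow\sigma$.

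*Upper bound.* Put $e=s-y$ and $z=y-\theta$, and let $p$ be the projection of $z$ onto $K$. Conditions (3) give
$$z=p+tn,\qquad p\in F(n),\qquad t=\rho(z)=\alpha\rho(z+e).$$
Since $\rho$ is 1-Lipschitz, $t\le\alpha(t+\ell)$, and so $t\le\alpha\ell/(1-\alpha)$.

The estimator chooses any $\hat p\in F(\hat n)$ and computes the fixed point $\hat t$ of
$$\tau\mapsto\alpha\rho(\hat p+\tau\hat n+\hat s-\hat y),$$
which is an $\alpha$-contraction of $[0,\infty)$. It returns $\hat\theta=\hat y-\hat z$, where $\hat z=\hat p+\hat t\hat n$. Then
$$\|z-\hat z\|\le\omega(\delta)+t\delta+|t-\hat t|,\qquad|t-\hat t|\le\alpha\big(\|z-\hat z\|+2\sigma\big).$$
Together with $\|\hat\theta-\theta\|\le\sigma+\|z-\hat z\|$, these give the first bound in (9).

The same two inequalities, with $\sigma=\delta=0$, apply to two exact explanations of one signature. This gives the second bound. Finally, $\alpha\to0$ as $\kappa\downarrow0$, which together with (7) gives the bounds on the infima. ∎

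A small exponent $\kappa$ makes the filter intervene late. If that is undesirable, (9) with $\kappa=1$ and $1-\alpha=\gamma$ covers the ordinary distance barrier.

## V. Inverting Safety Filters under Formation Constraints

In a team, the filter also enforces constraints that the observer knows. These contribute to the correction and can hide the obstacle normal. We first determine what the original filter reveals, and then modify it so that one observation again suffices.

### A. Formation Constraints

We add finitely many $C^1$ constraints $g_j(u)\ge0$ to (1). We call them *public* because the observer knows them. They may change from step to step. Examples are input limits and the formation constraints of [1], which bound $\|a+Bu-y^j\|^2$ above and below for the next position $y^j$ of a teammate.

### B. Inference with the Original Filter

In this subsection $B$ may have any rank, and
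$$h(s,\theta)=\|s-\theta\|_Q^2-r^2,$$
where $\|z\|_Q^2=z^\top Qz$ and $Q\succ0$ is known. Both $\theta$ and $r>0$ may be unknown.

Call an observation *informative* if $\Delta u$ and the gradients of the $q$ active public constraints are linearly independent. The observer can check this condition. Let $V$ be the span of these $q+1$ vectors.

Call an informative observation *nondegenerate* if the $g_j$ are polynomials of degree at most two, the KKT conditions hold with positive multipliers on all active constraints, and the Lagrangian has a positive definite Hessian in $u$. The Hessian condition is automatic when the multipliers are small.

For informative observations $t=1,\dots,T$ of the same obstacle, put
$$\zeta_t=\frac{y_t-\beta s_t}{\gamma},\qquad W=\operatorname{span}\{\zeta_t-\zeta_1:t\le T\}+\sum_{t=1}^TB_tV_t^\perp\subseteq\mathbb R^d .$$

**Theorem V.1 (Rank Test).** *Let $w=\|\theta\|_Q^2-r^2$. The pair $(\theta,w)$ solves the linear system*
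$$\begin{aligned}v^\top B_t^\top Q(y_t-\theta)&=0\qquad(v\in V_t^\perp),\\2\zeta_t^\top Q\theta-w&=\big(\|y_t\|_Q^2-\beta\|s_t\|_Q^2\big)/\gamma,\end{aligned}\tag{10}$$
*for $t=1,\dots,T$. Its solution set has dimension $d-\dim W$. Moreover:*

1. *If $W=\mathbb R^d$, then (10) determines both $\theta$ and $r$.*
2. *If all observations are nondegenerate, every solution near the true one produces the same observations. In that case $W=\mathbb R^d$ is necessary even for local identifiability of $(\theta,r)$.*
3. *Let $r$ be known and $B$ invertible. One nondegenerate observation with $q\ge1$ is produced by a $q$-dimensional family of centers.*

*Proof.* The Fritz John conditions give nonnegative multipliers, not all zero, with
$$\lambda_0\Delta u=2\lambda B^\top Q(y-\theta)+\sum_{j\text{ active}}\nu_j\nabla g_j .\tag{11}$$
If $\lambda=0$, linear independence forces all multipliers to vanish. Hence $\lambda>0$, the CBF constraint is binding, and $B^\top Q(y-\theta)\in V$. This gives the first line of (10). Substituting $h(s,\theta)=\|s\|_Q^2-2s^\top Q\theta+w$ into the binding constraint gives the second.

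A pair $(\bar\theta,\bar w)$ solves the homogeneous system exactly when $Q\bar\theta\perp W$ and $\bar w=2\zeta_1^\top Q\bar\theta$. This proves the dimension formula and assertion 1.

For assertion 2, let $(\theta',w')$ be a nearby solution. By continuity, its squared radius $\|\theta'\|_Q^2-w'$ is positive and the observed states remain strictly safe. Fix one observation. By (10), the new CBF constraint is binding at $u_{\rm safe}$, and its gradient lies in $V$.

In the basis formed by $\Delta u$ and the active $\nabla g_j$, the true gradient has coordinates $1/\lambda>0$ and $-\nu_j/\lambda<0$. The coordinates of the new gradient are close to these. So (11) holds for $\theta'$ with $\lambda_0=1$ and nearby positive multipliers.

The new Lagrangian is therefore a strictly convex quadratic, uniquely minimized at $u_{\rm safe}$. It is at most the cost on the feasible set and equals the cost at $u_{\rm safe}$. Hence $u_{\rm safe}$ is the unique output of the new filter.

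For assertion 3, the first line of (10) defines an affine space of centers $\theta'$ that has dimension $q+1$ and contains $y$. On this space, $h(y,\theta')-\beta h(s,\theta')$ is a strictly convex quadratic. At $\theta'=y$ it equals $-\gamma r^2-\beta\|s-y\|_Q^2<0$. Its zero set is thus a $q$-dimensional ellipsoidal surface through $\theta$. By assertion 2, all nearby points of this surface produce the same observation. ∎

By assertion 3, no single-observation solver can always return the true center when a formation constraint is active. This includes the regularized Newton method of [1]. Several observations do suffice. For planar agents with $m=d=2$ and $q=1$, any three informative observations with noncollinear $\zeta_1,\zeta_2,\zeta_3$ give the center and radius through one $3\times3$ linear system.

### C. A Filter that Restores One-Step Inference

The information is lost because the multipliers $\nu_j$ are unknown. We can make them functions of the observed action. Let $\operatorname{rank}B=d$ again, fix a publicly known $\mu>0$, and let the agent solve
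$$\begin{aligned}\min_u\quad&\tfrac12\|u-u_{\rm nom}\|^2+\mu\sum_j\frac1{g_j(u)}\\\text{s.t.}\quad&h(a+Bu,\theta)\ge\beta h(s,\theta),\qquad g_j(u)>0\ \text{ for all }j.\end{aligned}\tag{12}$$
The observer computes
$$\xi=\Delta u-\mu\sum_j\frac{\nabla g_j(u_{\rm safe})}{g_j(u_{\rm safe})^2}.$$

**Theorem V.2 (One-Step Recovery).** *Let $h$ be an invertible regular barrier, and suppose that the feasible set $U$ of (12) is nonempty. Then (12) has a minimizer, and every minimizer has the following properties, for any number of public constraints.*

1. *If $\xi\ne0$, let $n$ be the unit vector along $(BB^\top)^{-1}B\xi$. The true $\theta$ is the only parameter that explains $(s,y,n)$. For the barriers of Theorem IV.2, it is given by (5).*
2. *If $\xi=0$, the action is stationary for (12) with the CBF constraint removed. This case occurs whenever that constraint is not binding.*
3. *As $\mu\downarrow0$, the cost $\frac12\|\Delta u\|^2$ tends to $\inf_{u\in U}\frac12\|u-u_{\rm nom}\|^2$.*

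*Proof.* On a sublevel set of the objective within $U$, the input is bounded and each $g_j$ is bounded away from zero. These sets are compact, so a minimizer exists.

The vector $\xi$ is the gradient of the objective at the minimizer. The constraints $g_j>0$ are open, and the CBF constraint has a nonzero gradient. The KKT conditions therefore give
$$\xi=\lambda B^\top\nabla_sh(y,\theta),$$
with $\lambda\ge0$, and $\lambda=0$ unless the CBF constraint is binding. This proves assertion 2.

If $\xi\ne0$, then $\lambda>0$ and $\theta$ satisfies (3). Invertibility and Lemma IV.1 show that no other parameter does. This proves assertion 1.

Finally, for each $\bar u\in U$,
$$\inf_{u\in U}\tfrac12\|u-u_{\rm nom}\|^2\le\tfrac12\|\Delta u\|^2\le\tfrac12\|\bar u-u_{\rm nom}\|^2+\mu\sum_j\frac1{g_j(\bar u)} .$$
Let $\mu\downarrow0$ and then take the infimum over $\bar u$. ∎

The filter (12) relaxes neither the CBF constraint nor the formation constraints. Theorem V.2 does assume exact observations, and computing $\xi$ becomes sensitive to noise when some $g_j(u_{\rm safe})$ is small.

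## VI. Conclusion

For fully actuated, strictly safe agents and regular barriers, strict convexity is exactly the property that allows every intervention to locate a compact connected obstacle of known shape. Powers of the distance function achieve this. For all convex obstacles, they also approach the least worst-case error under noisy signatures to within a factor of two. Under formation constraints, the true parameter can be recovered from a full-rank linear system for quadratic barriers, or from one step of a strictly feasible modified filter for any invertible barrier.

These results concern inference with one private obstacle in the filter at a time. They do not address the closed-loop planning guarantee of [1], and they have not been tested on hardware.
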